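# When Is Path-Specific Fairness Almost Always Pareto Dominated?

Claude

*Autonomous unpublished manuscript*

## Abstract

A central theorem of Corbett-Davies, Gaebler, Nilforoshan, Shroff, and Goel (2023) asserts that, for almost every distribution, policies satisfying path-specific fairness within finitely many strata are strongly Pareto dominated. We show that this assertion is false, already with two groups, two strata, and two continuous covariates. We then determine how far it can be repaired, for bounded utilities and a budget strictly between zero and one. For a single utility, and for the two-group admissions utilities of the original paper, the conclusion fails exactly when three conditions hold: there are essentially finitely many strata, a positive-measure set of utility values has uncountable level sets in each group, and suitable thresholds cut through all the strata. With essentially infinitely many strata, a case the original theorem excludes, the conclusion holds for every consistent family of utilities. We give an example in which no finite-dimensional probe can prove this. Finally, we show that the mechanism behind the counterexample persists with smooth distributions: in a two-group model, adding Gaussian covariates along permitted paths makes the cost of fairness exponentially small, with an exponent we determine exactly.

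## 1 Introduction

Suppose a college wants its admissions decisions to be unaffected by race along certain causal paths. Path-specific fairness makes this wish precise (Kusner et al., 2017; Nabi and Shpitser, 2018; Chiappa, 2019). The college divides applicants into strata, say by region. It then checks that the admission rate in each stratum would stay the same if race were altered along the forbidden paths.

Corbett-Davies et al. (2023), henceforth CGNSG, argue that such constraints are nearly always wasteful. The third part of their Theorem 17, which originates in Nilforoshan et al. (2022), concerns finitely many strata. It says that, outside a *shy* set of distributions (the infinite-dimensional analogue of a null set), every fair policy can be replaced by one that all stakeholders strictly prefer. We call this the *dominance claim*. CGNSG expect its conclusion to extend beyond their hypotheses, and they note that their technique does not cover conditioning on the full covariate vector.

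Here we locate the limits of the claim. An efficient policy must apply a threshold to the applicants who actually appear. A fairness audit also evaluates the policy on counterfactual applicants, who may resemble nobody real. If so, the college can treat them as it likes. The proof in CGNSG overlooks this freedom, and one might hope that it matters only on a shy set of distributions. We show in Section 3 that it matters on a set that is not shy. In Section 4 we prove corrected and extended versions of the claim. In Section 5 we measure the cost of fairness when counterfactual applicants are merely unusual.

*Contributions.* Throughout, utilities are bounded and the budget lies strictly between zero and one. First, we refute the dominance claim. We give necessary and sufficient conditions for its conclusion, both for a single utility and for the admissions utilities of CGNSG (Theorem 6 and Corollary 7). Second, we prove the conclusion whenever there are essentially infinitely many strata, which includes conditioning on all covariates (Theorem 8). Thus, in our running example with two or more continuous covariates, the conclusion is true precisely when the original finiteness hypothesis is violated. Third, we show that this extension cannot be obtained from finite-dimensional probes, the method used by CGNSG (Theorem 9). We do not address the other two parts of their theorem, which concern equalized odds and principal fairness.

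The closest earlier observation is due to Nabi and Benkeser (2024). They compute the squared-error cost of a marginal path-specific constraint and remark that weak overlap makes it cheap, a "blessing of positivity violations." They suggest considering covariate-conditional constraints instead. Our results say how much conditioning restores almost-sure dominance. Yang et al. (2026) show that averaged constraints can be evaded by offsetting effects across strata. Anders et al. (2020) manipulate explanations by editing a model off the data manifold, and D'Amour et al. (2021) study the loss of overlap in high dimension. The idea of exploiting poor overlap therefore belongs to earlier work. To our knowledge, the failure of shyness, its characterization, and the lower bound on probe dimension are new.

## 2 Mathematical Setting

We first recall the framework of CGNSG. We then introduce the properties of a covariate space on which our results turn.

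### 2.1 Policies, Utilities, and Fairness

Covariates lie in a Borel subset $\mathcal X$ of a Euclidean space. A Borel map $\alpha:\mathcal X\to\mathcal A$ records group membership, where $2\le|\mathcal A|<\infty$, and we write $\mathcal X_a=\alpha^{-1}(a)$. An individual has a group $A$ and, for each $a$, a path-specific counterfactual $X_a\in\mathcal X_a$, which CGNSG denote $X_{\Pi,A,a}$. The observed covariates are $X=X_A$. A Borel map $\omega$ into a Euclidean space gives the reduced covariates $W=\omega(X)$.

A *policy* is a Borel function $d:\mathcal X\to[0,1]$. Given a budget $0<b<1$, it is *feasible* if $\mathbb E[d(X)]\le b$.

**Definition 1.** A policy is *fair* if $\mathbb E[d(X_a)\mid W]=\mathbb E[d(X)\mid W]$ for all $a\in\mathcal A$.

Let $\mathcal U$ be a nonempty family of bounded Borel utilities on $\mathcal X$, and put $u(d)=\mathbb E[u(X)d(X)]$. We assume that $\mathcal U$ is *consistent*: its members have the same sign at each point and rank each group in the same way. A policy $d$ is *strongly Pareto dominated* if some feasible $d'$ has $u(d')>u(d)$ for all $u\in\mathcal U$.

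A probability measure on $\mathcal X$ is *fine* if every $u\in\mathcal U$ has a Lebesgue density under it. Let $\mathbf Q$ be the set of laws of $(A,(X_a)_a)$ under which $(u(X_a))_a$ has a joint density for every $u\in\mathcal U$. Under any such law, $X$ and each $X_a$ have fine distributions. Conversely, fixing $A$ and drawing the $X_a$ independently from fine measures gives an element of $\mathbf Q$. Like CGNSG, we assume that each set $\mathcal X_a\cap\{u>0\}$ carries a fine measure.

We study two exceptional sets:

$$\mathbf E=\{\mu\in\mathbf Q:\text{some feasible fair policy is not strongly Pareto dominated}\},$$

$$\mathbf E_u=\{\mu\in\mathbf Q:\text{some fair policy maximizes }u\text{ among all feasible policies}\}.$$

For $u\in\mathcal U$ we have $\mathbf E_u\subseteq\mathbf E$, with equality if $\mathcal U=\{u\}$.

### 2.2 Almost Every Distribution

The set $\mathbf Q$ is closed and convex in the space of finite signed measures with the total variation norm. CGNSG use the following notion of smallness, due to Anderson and Zame (2001) and building on Christensen (1972) and Hunt et al. (1992).

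**Definition 2.** A universally measurable set $\mathbf N\subseteq\mathbf Q$ is *shy* if the following holds for every $c\in\mathbf Q$, every $\delta\in(0,1]$, and every neighborhood of $c$. There is a regular Borel probability measure, with compact support inside both that neighborhood and $(1-\delta)c+\delta\mathbf Q$, that vanishes on every translate of $\mathbf N$. Subsets of shy sets are also called shy.

A finite-dimensional subspace $V$ is a *probe* for $\mathbf N$ if Lebesgue measure on $V$ is positive on some translate of $\mathbf Q$ and zero on every translate of $\mathbf N$.

Only translations by differences of elements of $\mathbf Q$ matter for shyness, so the choice of ambient vector space is immaterial. Sets with probes are shy, and so are countable unions of shy sets (Anderson and Zame, 2001).

The dominance claim states that $\mathbf E$ is shy under two hypotheses: $\omega$ has finite image, and some fine distribution has $\Pr(A=a,W=w_i)>0$ for all $a$ and two distinct values $w_0,w_1$.

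### 2.3 Thin and Thick Groups

The following notions depend only on the covariate space, the utilities, and $\omega$. They do not depend on a distribution.

**Definition 3.**

- A Borel subset of $\mathcal X$ is *negligible* if every fine measure gives it mass zero.
- $W$ is *essentially finite* if $\{\omega\notin F\}$ is negligible for some finite set $F$. Otherwise it is *essentially infinite*.
- Group $a$ is *thin* if a single $\sigma$-finite measure dominates all fine measures on $\mathcal X_a$. Otherwise it is *thick*.
- The *blocks* are the sets $R_{w,a}=\{x:\omega(x)=w,\ \alpha(x)\ne a\}$.

The block $R_{w,a}$ consists of the applicants in stratum $w$ whose group changes when we intervene to set it to $a$.

**Example 4 (college admissions).** An applicant has a group in $\{a_0,a_1\}$, a region $W$ taking $m\in\{1,2,\dots,\infty\}$ integer values, and continuous covariates $z\in(0,1)^n$, with $n\ge1$. Every combination is allowed. The coordinate $z_1$ is an academic index, and the committee's utilities are $u_\lambda=z_1+\lambda\mathbb 1_{\alpha=a_1}$ for $\lambda\ge0$. For $2\le m<\infty$, all hypotheses of the dominance claim hold.

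For utilities of this kind, thickness has a concrete description, proved in Appendix E.

**Proposition 5.** *Suppose that the members of $\mathcal U$ differ on $\mathcal X_a$ only by constants, and let $u\in\mathcal U$. Then group $a$ is thick if and only if*

$$L_a=\{t\in\mathbb R:\mathcal X_a\cap u^{-1}(t)\text{ is uncountable}\}$$

*has positive Lebesgue measure.*

In Example 4, both groups are thin if $n=1$ and thick if $n\ge2$. More generally, in the setting of Proposition 5, a group is thick if it contains a connected open subset of $\mathbb R^n$, $n\ge2$, on which $u$ is continuous and nonconstant. The reason is that intermediate level sets disconnect such a set, and countable sets cannot.

## 3 Fair Decisions without Overlap

We begin with the geometry of the counterexample and then state the general result.

### 3.1 Why the Exceptional Set Is Large

Take Example 4 with $n=m=2$ and $b=\tfrac14$. To show that $\mathbf E$ is shy, one must exhibit a random perturbation, ranging over a compact set, that almost surely moves every base distribution out of $\mathbf E$. We describe a base distribution that absorbs any given small perturbation of this kind.

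Let $C\subseteq\mathbf Q$ be compact. Its members, taken together, put positive mass on only countably many values of $z_2$. Choose four other values $c_{w,a}$, one for each block. Define $\nu$ by making the observed covariates uniform. An applicant in $R_{w,a}$ receives a counterfactual $X_a$ with an independent uniform index and with $z_2=c_{w,a}$. The utilities have a joint density, so $\nu\in\mathbf Q$.

Now consider $\tfrac{20}{21}\nu+\tfrac1{21}\kappa$ for any $\kappa\in C$. The college admits the top quarter by academic index, except that it admits applicants with $z_2=c_{w,a}$ with probability $\theta_{w,a}$. Almost surely no real applicant falls under an exception, so this policy is optimal for $u_0$ and Pareto efficient. Yet each $\theta_{w,a}$ controls exactly one fairness equation, and all four can be solved in $[0,1]$. Hence $\mathbf E$ contains a translate of $\tfrac1{21}C$ for every compact $C$, and it cannot be shy. Appendix B gives the details.

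The gap in the original proof is in Appendix F.5 of CGNSG. An undominated policy equals a threshold rule almost surely under the law of $X$. The proof goes on to use that threshold rule under the laws of the $X_a$.

### 3.2 An Exact Characterization

The construction used finitely many equations, a supply of unused covariate values, and admission rates strictly between zero and one. Each ingredient turns out to be necessary.

**Theorem 6.** *In the setting of Section 2.1, let $u\in\mathcal U$. The set $\mathbf E_u$ fails to be shy if and only if all of the following hold:*

1. *$W$ is essentially finite;*
2. *every group is thick;*
3. *there is a $t\ge0$ such that, for every non-negligible block $R$, neither $R\cap\{u>t\}$ nor $R\cap\{u<t\}$ is negligible.*

*When they hold, there is a $\delta>0$ such that $\mathbf E_u$ contains a translate of $\delta C$ for every compact $C\subseteq\mathbf Q$.*

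Sufficiency is proved in Appendix B and necessity in Appendix D. The third condition is mild: it asks only that an applicant's block leave open on which side of $t$ the applicant falls.

Theorem 6 settles the matter for a single utility. It also leads to a complete answer for a committee that disagrees about the value of diversity.

**Corollary 7.** *In the setting of Section 2.1, let $\mathcal X=\{a_0,a_1\}\times\mathcal Z$. Let $s:\mathcal Z\to(0,\infty)$ be bounded and Borel, and let $\mathcal U=\{s+\lambda\mathbb 1_{\alpha=a_1}:\lambda\ge0\}$. Then $\mathbf E$ fails to be shy if and only if all of the following hold:*

1. *$W$ is essentially finite;*
2. *$s^{-1}(t)$ is uncountable for a set of $t$ of positive Lebesgue measure;*
3. *there are $t_0\ge t_1\ge0$ such that every non-negligible set $\{\alpha=a_i,\omega=w\}$ has non-negligible intersection with both $\{s>t_i\}$ and $\{s<t_i\}$.*

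In Example 4 the third condition always holds, so the outcome is as follows.

| | Finitely many regions | Infinitely many regions |
|---|---|---|
| One continuous covariate | $\mathbf E$ is shy | $\mathbf E$ is shy |
| Two or more | **$\mathbf E$ is not shy** | $\mathbf E$ is shy, but has no probe (Theorem 9) |

## 4 Where Dominance Survives

We next give three repairs of the dominance claim, each valid for any consistent family of utilities. We then show that the last repair requires a different method of proof.

### 4.1 Overlap, Thin Groups, or Many Strata

We say that $\mu\in\mathbf Q$ has *overlap* if the law of each $X_a$ is absolutely continuous with respect to the law of $X$.

**Theorem 8.** *In the setting of Section 2.1, for any Borel $\omega$:*

1. *the distributions in $\mathbf E$ that have overlap form a shy set;*
2. *if every group is thin, then $\mathbf E$ is shy;*
3. *if $W$ is essentially infinite, and in particular if $W=X$, then $\mathbf E$ is shy.*

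The proof is in Appendix C. The first two parts follow the general strategy of CGNSG, but they place no restriction on $\omega$. For example, they allow $W$ to be constant or equal to $A$.

The third part uses a different idea. In Section 3.1, the base distribution absorbed a perturbation by outweighing it in every stratum. With infinitely many strata, we can prevent this. For each $k$, we put mass $2^{-k}$ in a stratum chosen at random from $4^k$ candidates. Any fixed base distribution is eventually much lighter than the perturbation in the chosen strata. We can therefore dictate the counterfactuals there, and we choose them so that no nontrivial threshold rule is fair.

### 4.2 A Lower Bound on the Dimension of Probes

The perturbation just described involves infinitely many random choices. The next result, proved in Appendix B, shows that no finite-dimensional family of perturbations can replace it.

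**Theorem 9.** *In Example 4 with $m=\infty$ and $n\ge2$, the set $\mathbf E$ is shy, but no set containing $\mathbf E_{u_0}$ has a probe of any finite dimension.*

## 5 Fair Decisions under Weak Overlap

Our counterexample uses singular measures, and Theorem 8 shows that assuming overlap restores dominance. One might conclude that the issue is only technical. But dominance says merely that the cost of fairness is positive. The same mechanism can make that cost very small in a smooth model.

Fix $\mathcal A=\{0,1\}$, a utility with $|u|\le1$, and a distribution $\mu\in\mathbf Q$ with overlap. Let $\tau$ be the optimal threshold policy. We add $k$ covariates, ignored by both $u$ and $\omega$, whose counterfactual values are

$$Z_a=\zeta a+\xi A+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_k),$$

with $\varepsilon$ independent of the original variables. The vector $\zeta$ is the effect of group membership along forbidden paths, and $\xi$ is its effect along permitted paths. Policies may use $Z=Z_A$, and overlap still holds. Let $\Delta=\|\xi\|_2$, and define the cost of fairness as

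$$\mathcal L=u(\tau)-\sup\{u(d):d(x,z)\text{ is feasible and fair}\}.$$

**Proposition 10.** *In this model, suppose that $W$ takes finitely many values and that $\omega(X_a)=W$ almost surely for each $a$. Suppose that each event $\{A=a,W=w\}$ has positive probability, and that the admission rate of $\tau$ on it lies in $[\eta,1-\eta]$ for some $\eta>0$. Define $h$ by $\Phi(-h)=\eta/2$, where $\Phi$ is the standard normal distribution function. Then*

$$\mathcal L\le2\,\Phi(h-\Delta)\qquad\text{for all }\Delta\ge h.$$

*If, in addition, $\tau$ is not fair, then $\log\mathcal L=-\Delta^2/2+O(\Delta)$ as $\Delta\to\infty$. The implied constant depends only on the model before $Z$ is added.*

The proof is in Appendix F. As an illustration, suppose the optimal admission rates lie between 10% and 90%. Suppose also that the college records 100 further covariates, each shifted by half a standard deviation along permitted paths. Then $\Delta=5$, and exact fairness costs less than $10^{-3}$, however large the forbidden effects are.

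## 6 Conclusion

Whether path-specific fairness is almost always wasteful depends on the strata and on the covariates. Under the conditions of Theorem 6, the set of distributions on which it costs nothing is not shy. We do not claim that such distributions are typical, only that they cannot be dismissed as a null set. They also require a permitted path or confounding, since overlap is automatic when all paths are forbidden, $A$ is exogenous, and every group has positive probability.

Our counterexample is no defense of the fairness criterion. The fair and efficient policies we construct treat real applicants exactly as an unconstrained college would. It suggests a second concern alongside the one CGNSG raise: a constraint imposed within finitely many strata may change almost no decisions. Auditors should therefore check whether the counterfactual profiles they use resemble actual ones.

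Our characterization covers single utilities and the admissions family. For general consistent families, Theorems 6 and 8 give sufficient conditions in each direction but leave some cases open, for instance when some groups are thin and others thick.

## Appendix A. Threshold Policies and Tests for Shyness

Fix $u\in\mathcal U$, and write $\bar u=\sup|u|$ and $B(\mu)=\min\{b,\mu(u(X)>0)\}$. For $\mathbf t\in[0,\bar u]^{\mathcal A}$, let $\tau_{\mathbf t}(x)=\mathbb 1\{u(x)>t_{\alpha(x)}\}$.

We use one result of CGNSG, their Proposition 15 as strengthened in their Appendix E. It is unaffected by our counterexample. *If $\mu\in\mathbf Q$ and $d$ is feasible and not strongly Pareto dominated, then for some $\mathbf t\in[0,\bar u]^{\mathcal A}$,*

$$d(X)=\tau_{\mathbf t}(X)\ \ \mu\text{-a.s.},\qquad \mathbb E[d(X)]=B(\mu).\tag{1}$$

For a single utility, choose $t\in[0,\bar u]$ with $\mu(u(X)>t)=B(\mu)$, taking $t=0$ if $B(\mu)<b$. Let $\tau=\mathbb 1\{u>t\}$. Every feasible $d$ satisfies $t\,\mathbb E[\tau(X)-d(X)]\ge0$, and hence

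$$u(\tau)-u(d)\ge\mathbb E\big[\,|\tau(X)-d(X)|\,|u(X)-t|\,\big].\tag{2}$$

So the maximizers of $u$ are exactly the policies with $d(X)=\tau(X)$ almost surely. In particular, they are Pareto efficient.

We also need the following tests. The third is a standard device (cf. Dougherty, 1994; Matoušková and Stegall, 1996).

**Lemma 11.** *Let $\mathbf N\subseteq\mathbf Q$.*

1. *Suppose $\mathbf N$ is Borel. Let $\Xi$ be a random element of a compact subset of $\mathbf Q$ such that $\Pr(v+\delta\Xi\in\mathbf N)=0$ for all finite signed measures $v$ and all $\delta\in(0,1]$. Then $\mathbf N$ is shy.*
2. *Suppose $\mathbf N$ is Borel, and let $\chi\ne0$ be a difference of two elements of $\mathbf Q$. If $\mathbf N$ meets every line parallel to $\chi$ in a finite set, then $\mathbf N$ is shy.*
3. *Suppose there is a $\delta\in(0,1)$ such that, for every compact $C\subseteq\mathbf Q$, some $\nu\in\mathbf Q$ has $(1-\delta)\nu+\delta C\subseteq\mathbf N$. Then $\mathbf N$ is not shy.*

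**Proof.** For the first part, the law of $c+\delta_0(\Xi-c)$ meets the requirements of Definition 2 for all small $\delta_0>0$. For the second, apply the first with $\Xi$ uniform on a segment of $\mathbf Q$ parallel to $\chi$. For the third, any measure as in Definition 2 has support $(1-\delta)c+\delta C$ for some compact $C\subseteq\mathbf Q$. That support lies in $\mathbf N+(1-\delta)(c-\nu)$, and so in a translate of every set containing $\mathbf N$. ∎

## Appendix B. The Counterexamples

Both negative results follow from one construction.

**Lemma 12.** *Suppose that every group is thick and that $\{\omega\notin F\}$ is negligible for some countable $F$. Let $P$ be a fine measure with $P(u>t)=b$ for some $t\ge0$. Let $C\subseteq\mathbf Q$ be compact, let $\delta\in(0,1)$, and put $\delta'=\delta/(1-\delta)$. Assume that*

$$\delta'\,\kappa(X\in R)\le\min\big\{P(R\cap\{u>t'\}),\ P(R\cap\{u\le t'\})\big\}\tag{3}$$

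*for every $\kappa\in C$, every block $R$, and every $t'$ with $|P(u>t')-b|\le\delta'$. Then $(1-\delta)\nu+\delta C\subseteq\mathbf E_u$ for some $\nu\in\mathbf Q$.*

**Proof.** We find unused covariate values, build $\nu$, and then solve the fairness equations.

*Unused covariates.* Take a mixture, with positive weights, of a countable dense subset of $C$. It dominates every member of $C$, because absolute continuity passes to total variation limits. Hence one finite measure $\Lambda$ on $\mathcal X$ dominates $P$ and the laws of $X$ and all $X_a$ under every $\kappa\in C$.

Enumerate the pairs $(w,a)\in F\times\mathcal A$. By thickness, we can successively choose a set $N_{w,a}\subseteq\mathcal X_a$ and a fine measure $\pi_{w,a}$ carried by it, with $N_{w,a}$ null for $\Lambda$ and for all the earlier $\pi$'s. Indeed, some fine measure on $\mathcal X_a$ charges a null set of their sum, and we condition on that set. Removing all later sets from each $N_{w,a}$ makes the sets disjoint and preserves these properties.

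*The base distribution.* Under $\nu$, draw $X\sim P$, and set $A=\alpha(X)$ and $X_A=X$. Given $X$, draw $X_a\sim\pi_{\omega(X),a}$ independently for $a\ne A$. Conditionally on $(A,W)$, the $X_a$ are independent with fine laws, so $\nu\in\mathbf Q$.

*The optimal threshold.* Fix $\kappa\in C$, and let $\mu=(1-\delta)\nu+\delta\kappa$. Let $\tau=\mathbb 1\{u>t'\}$ be optimal for $\mu$. Since $P(u>0)\ge b$, we have $(1-\delta)b\le B(\mu)\le b$. Also,

$$B(\mu)=(1-\delta)P(u>t')+\delta\,\kappa(u(X)>t').$$

It follows that $|P(u>t')-b|\le\delta'$, so Eq. (3) applies to $t'$.

*The fair policy.* Let $d$ equal a constant $\theta_{w,a}$ on each $N_{w,a}$, and let $d=\tau$ elsewhere. Then $d(X)=\tau(X)$ $\mu$-almost surely, so $d$ maximizes $u$ for any choice of constants in $[0,1]$. Since $X_a=X$ on $\{A=a\}$, fairness is equivalent to

$$\mathbb E_\mu\big[(d(X_a)-d(X))\,\mathbb 1\{X\in R_{w,a}\}\big]=0\qquad\text{for all }(w,a)\in F\times\mathcal A.$$

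Write $R=R_{w,a}$. Under $\nu$, we have $d(X_a)=\theta_{w,a}$ on $\{X\in R\}$. Under $\kappa$, the policies $d$ and $\tau$ agree at both $X$ and $X_a$. The equation therefore reads

$$\theta_{w,a}P(R)=P(R\cap\{u>t'\})-\delta'\,\mathbb E_\kappa\big[(\tau(X_a)-\tau(X))\,\mathbb 1\{X\in R\}\big].$$

The expectation is at most $\kappa(X\in R)$ in absolute value. By Eq. (3), the right-hand side lies in $[0,P(R)]$. So there is a solution $\theta_{w,a}\in[0,1]$, and $\mu\in\mathbf E_u$. ∎

**Proof of sufficiency in Theorem 6.** There are finitely many non-negligible blocks, and there is at least one. By condition 3, there are fine measures $P^+$ on $\{u>t\}$ and $P^-$ on $\{u<t\}$ that charge all of them. Let $P=bP^++(1-b)P^-$. Let $p>0$ be the least mass that $P$ gives to either side of $t$ in a non-negligible block. Choose $\delta$ so that $\delta'=p/2$. This choice does not depend on $C$.

For a negligible block, both sides of Eq. (3) vanish. For any other block, the left-hand side is at most $\delta'$. The nested sets $\{u>t\}$ and $\{u>t'\}$ differ by $P$-mass at most $\delta'$, so the right-hand side is at least $p-\delta'=\delta'$. Lemma 12 and the third part of Lemma 11 finish the proof. ∎

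In Example 4 with $m<\infty$, $u=u_0$, and $P$ uniform, the right-hand side of Eq. (3) is at least $(\min\{b,1-b\}-\delta')/(2m)$. We may therefore take $\delta'=\min\{b,1-b\}/(2m+1)$, which gives the value $\delta=\frac1{21}$ used in Section 3.1.

The appendix of CGNSG writes the state space as $\mathcal A\times\mathcal X^{\mathcal A}$, without the restriction $X_a\in\mathcal X_a$. This counterexample holds there too. One replaces the event $\{X\in R_{w,a}\}$ with $\{W=w,A\ne a\}$, whose probability under $\kappa$ we bounded only by one.

**Proof of Theorem 9.** Shyness follows from the third part of Theorem 8. Now let $V$ be a subspace of dimension $k<\infty$ in which some translate of $\mathbf Q$ has positive Lebesgue measure. By convexity, $\mathbf Q$ contains a $k$-dimensional simplex $C$ parallel to $V$, with vertices $\kappa_0,\dots,\kappa_k$. Label the regions $w=1,2,\dots$, and set

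$$q_w=\frac1{k+2}\Big(2^{-w}+\sum_{i=0}^k\kappa_i(W=w)\Big).$$

Under $P$, let the region have law $q$, and let the group and $z$ be uniform, all independent. Take $u=u_0$ and $t=1-b$.

For $R=R_{w,a}$, the left-hand side of Eq. (3) is at most $\delta'(k+2)q_w$. The right-hand side is at least $\frac12q_w(\min\{b,1-b\}-\delta')$. So Eq. (3) holds for all blocks at once when $\delta$ is small. By Lemma 12, $\mathbf E_{u_0}$ contains a $k$-dimensional simplex parallel to $V$. Hence $V$ is not a probe for any set containing $\mathbf E_{u_0}$. ∎

## Appendix C. Proof of Theorem 8

We first build a reference distribution and show that almost every $\mu$ dominates it. We then treat threshold rules, which yields the first two parts of the theorem. Last, we construct the infinite-dimensional perturbation.

### C.1 A Reference Distribution

We fix a countable Borel partition of the target space of $\omega$ and call the preimages of its parts *strata*. If $W$ is essentially finite, we use the singletons of $F$ and the complement of $F$.

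Otherwise, we choose a partition with infinitely many non-negligible strata. To see that one exists, suppose first that some fine measure gives $\omega$ a law that is not finitely supported. That law charges infinitely many disjoint Borel sets. If instead all these laws are finitely supported, then they have infinitely many atoms among them, since $W$ is essentially infinite.

If $S$ is a stratum or all of $\mathcal X$, then every fair policy satisfies

$$\mathbb E\big[(d(X_a)-d(X))\,\mathbb 1\{X\in S\}\big]=\mathbb E\big[(d(X_a)-d(X))\,\mathbb 1\{X\in S\setminus\mathcal X_a\}\big]=0.\tag{4}$$

For each $a$, choose a fine measure $\sigma_a$ on $\mathcal X_a$ with two properties.

- **(R1)** It charges every non-negligible set $\mathcal X_a\cap S\cap\{u\in I\}$, where $S$ is a stratum or $\mathcal X$, and $I$ is an interval.
- **(R2)** If $a$ is thin, it dominates every fine measure on $\mathcal X_a$.

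A countable mixture achieves both. For (R1), it suffices to treat rational open intervals, since level sets of $u$ are negligible. For (R2), we use the theorem of Halmos and Savage (1949): a family of probability measures dominated by a $\sigma$-finite measure is dominated by a countable mixture of its members.

Let $\gamma\in\mathbf Q$ be the law under which $A$ is uniform and $X_a\sim\sigma_a$, all independent. Let $\mathbf G=\{\mu\in\mathbf Q:\gamma\ll\mu\}$. By (R1) and our standing assumptions, $0<B(\mu)<1$ on $\mathbf G$. The next lemma is a variant of the support lemmas in Appendix F.4 of CGNSG.

**Lemma 13.** *The set $\mathbf Q\setminus\mathbf G$ is Borel and shy.*

**Proof.** We have $\gamma\ll\mu$ if and only if $\|(\gamma-n\mu)^+\|\to0$ as $n\to\infty$. Each of these norms is continuous in $\mu$, so $\mathbf G$ is Borel.

Let $\chi=(\mathbb 1\{A=a\}-1/|\mathcal A|)\,\gamma$ for some fixed $a$. Then $\gamma+\chi\in\mathbf Q$ and $\gamma\ll|\chi|$. A line parallel to $\chi$ meets $\mathbf Q$ in an interval. At an interior point $\mu$ of that interval, $\mu\pm\epsilon\chi\ge0$ for some $\epsilon>0$. Thus $\mu\ge\epsilon|\chi|$, and $\mu\in\mathbf G$. The line therefore contains at most two points of $\mathbf Q\setminus\mathbf G$, and Lemma 11 applies. ∎

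**Lemma 14.** *Let $\mu\in\mathbf G$, and let $d$ be a fair policy satisfying Eq. (1). Then $d=\tau_{\mathbf t}$ $\sigma_a$-almost everywhere for each $a$. Moreover, if $S$ is a stratum or $\mathcal X$ and $R=S\setminus\mathcal X_a$ is not negligible, then neither $R\cap\{\tau_{\mathbf t}=0\}$ nor $R\cap\{\tau_{\mathbf t}=1\}$ is negligible.*

**Proof.** The first assertion holds because $\gamma\ll\mu$ and the law of $X$ under $\gamma$ is the average of the $\sigma_a$.

For the second, suppose that $\tau_{\mathbf t}=e\in\{0,1\}$ on $R$, up to a negligible set. Since $0\le d\le1$, Eq. (4) forces $d(X_a)=e$ on $\{X\in R\}$, almost surely under $\mu$ and hence under $\gamma$. Under $\gamma$, this event has positive probability by (R1). It is also independent of $X_a$, because it is determined by $A$ and $(X_c)_{c\ne a}$. Thus $\tau_{\mathbf t}=d=e$ $\sigma_a$-almost everywhere. By (R1), $\tau_{\mathbf t}=e$ on $\mathcal X_a$, up to a negligible set.

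Now $\tau_{\mathbf t}=e$ on all of $S$, up to a negligible set. The same argument therefore applies to each group $c$ for which $S\setminus\mathcal X_c$ is not negligible. At most one group $c_0$ fails this test, since otherwise $S$ would be negligible. If there is such a group, we apply the argument once more, to $\mathcal X\setminus\mathcal X_{c_0}$. We conclude that $\tau_{\mathbf t}=e$ on every group, up to a negligible set. Then $B(\mu)=e$, a contradiction. ∎

### C.2 Threshold Rules

Let $\mathbf T$ be the set of $\mu\in\mathbf Q$ for which some $\mathbf t\in[0,\bar u]^{\mathcal A}$ satisfies

$$\mathbb E_\mu[\tau_{\mathbf t}(X)]=B(\mu)=\mu(u(X_c)>t_c)\qquad\text{for all }c\in\mathcal A.$$

For a fixed group $a$, let $\mathbf T_a$ be the set of $\mu\in\mathbf Q$ for which some $t\in[0,\bar u]$ satisfies

$$\mu(u(X)>t)=B(\mu)=\mu(u(X_a)>t).$$

**Lemma 15.** *The sets $\mathbf T$ and $\mathbf T_a$ are shy.*

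**Proof.** By fineness, the quantities above are jointly continuous in the distribution and the thresholds. The thresholds range over compact sets, so $\mathbf T$ and $\mathbf T_a$ are closed. Fix $a$, and let

$$\chi=\epsilon\,\mathbb 1\{A\ne a\}\Big(u(X_a)-\int u\,d\sigma_a\Big)\gamma,$$

with $\epsilon>0$ small enough that $\gamma+\chi\in\mathbf Q$. Adding a multiple of $\chi$ changes neither the law of $X$ nor the law of $X_c$ for $c\ne a$. The function $g(t)=\chi(u(X_a)>t)$ is a positive multiple of $\operatorname{Cov}_{\sigma_a}(u,\mathbb 1\{u>t\})$. Hence $g(t)>0$ whenever $0<\sigma_a(u>t)<1$.

Suppose that $\mu$ and $\mu'=\mu+\beta\chi$ both lie in $\mathbf T\cap\mathbf G$, with $\beta\ne0$ and thresholds $\mathbf t$ and $\mathbf t'$. They share the same value $B\in(0,1)$. For $c\ne a$, the nested events $\{u(X_c)>t_c\}$ and $\{u(X_c)>t'_c\}$ both have $\mu$-probability $B$. Thus $\tau_{\mathbf t}(X)=\tau_{\mathbf t'}(X)$ $\mu$-almost surely on $\{A\ne a\}$.

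The two rules also have the same mean, and they are nested on $\{A=a\}$. So they agree almost surely there as well. Since $\mu\in\mathbf G$, (R1) shows that the part of $\mathcal X_a$ with utility between $t_a$ and $t'_a$ is negligible. Therefore

$$B=\mu'(u(X_a)>t'_a)=\mu'(u(X_a)>t_a)=B+\beta g(t_a).$$

It follows that $g(t_a)=0$, so $\sigma_a(u>t_a)\in\{0,1\}$. By (R1), $B=\mu(u(X_a)>t_a)\in\{0,1\}$, a contradiction.

For $\mathbf T_a$, the two rules are nested on all of $\mathcal X$ and have the same mean. They therefore agree almost surely, and the same contradiction follows. So $\mathbf T\cap\mathbf G$ and $\mathbf T_a\cap\mathbf G$ meet each line parallel to $\chi$ at most once. Lemmas 11 and 13 complete the proof. ∎

**Proof of parts 1 and 2 of Theorem 8.** Let $\mu\in\mathbf E\cap\mathbf G$, and let $d$ be a fair policy satisfying Eq. (1). In either case, $d(X_a)=\tau_{\mathbf t}(X_a)$ almost surely for every $a$. Under overlap this follows from Eq. (1). For thin groups it follows from Lemma 14 and (R2). Eq. (4) with $S=\mathcal X$ now gives $\mu\in\mathbf T$. The sets in question thus lie in the shy set $\mathbf T\cup(\mathbf Q\setminus\mathbf G)$. ∎

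### C.3 Infinitely Many Strata

The random placement of mass below adapts the usual proof that the positive cone of $\ell^1$ is shy.

**Proof of part 3 of Theorem 8.** Some group $a$ meets infinitely many strata $S_1,S_2,\dots$ in non-negligible sets. Let $\rho_j=\sigma_a(\,\cdot\mid S_j)$. By Helly's selection theorem, we may pass to a subsequence so that the monotone functions $t\mapsto\rho_j(u>t)$ converge at every $t$. Call the limit $H(t)$.

*Construction of the perturbation.* Consider all tuples $(\pi_c)_{c\ne a}$ with $\pi_c=\sigma_c(\,\cdot\mid u\in I_c)$, where each $I_c$ is a rational open interval with $\sigma_c(u\in I_c)>0$. List them as $\pi^{(1)},\pi^{(2)},\dots$ so that each appears infinitely often.

Divide the positive integers into consecutive batches $J_1,J_2,\dots$ with $|J_k|=4^k$. For $j\in J_k$, let $\kappa_j\in\mathbf Q$ be the law under which $A=a$, $X_a\sim\rho_j$, and $X_c\sim\pi^{(k)}_c$ for $c\ne a$, independently. Choose $j_k$ uniformly from $J_k$, independently over $k$, and set

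$$\Xi=\sum_{k\ge1}2^{-k}\kappa_{j_k}.$$

The range of $\Xi$ is a continuous image of $\prod_kJ_k$, and so is a compact subset of $\mathbf Q$.

*Shyness.* Let $K_j$ be the event $\{X\in S_j\}$, and define

$$\epsilon_k(\mu)=\min_{j\in J_k}\|\mu(\,\cdot\mid K_j)-\kappa_j\|,$$

where the norm is taken to be 2 if $\mu(K_j)=0$. The set $\mathbf H=\{\mu\in\mathbf Q:\epsilon_k(\mu)\to0\}$ is Borel.

Fix a finite signed measure $v$ and $\delta\in(0,1]$. The events $K_j$ are disjoint, so

$$\mathbb E\sum_k2^k|v|(K_{j_k})\le\sum_k2^k4^{-k}\|v\|<\infty.$$

Thus $2^k|v|(K_{j_k})\to0$ almost surely. The restriction of $\mu=v+\delta\Xi$ to $K_{j_k}$ is $\delta2^{-k}\kappa_{j_k}$ plus the restriction of $v$. If $\mu\in\mathbf Q$, normalizing this restriction gives

$$\epsilon_k(\mu)\le2\cdot2^k|v|(K_{j_k})/\delta.$$

Hence $v+\delta\Xi\notin\mathbf Q\setminus\mathbf H$ almost surely. By Lemma 11, $\mathbf Q\setminus\mathbf H$ is shy.

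*Dominance.* It remains to show that $\mathbf E\cap\mathbf G\cap\mathbf H$ is empty. Suppose that $\mu$ belongs to it, and let $d$ be a fair policy satisfying Eq. (1). Let $j(k)$ attain the minimum defining $\epsilon_k(\mu)$. For all large $k$ and all $c\ne a$, Eq. (4) with $S=S_{j(k)}$ gives

$$\big|\mathbb E_{\kappa_{j(k)}}[d(X_c)-d(X)]\big|\le\epsilon_k(\mu).$$

Since $\pi_c^{(k)}\ll\sigma_c$ and $\rho_j\ll\sigma_a$, Lemma 14 lets us replace $d$ with $\tau_{\mathbf t}$ here. Therefore $\pi_c^{(k)}(u>t_c)\to e$, where $e=H(t_a)$. Each tuple occurs infinitely often, so

$$\sigma_c(u>t_c\mid u\in I)=e$$

for every $c\ne a$ and every rational open interval $I$ of positive mass. Taking $I$ on one side of $t_c$ shows that $e\in\{0,1\}$. Taking $I$ to contain the range of $u$ shows that $\tau_{\mathbf t}=e$ $\sigma_c$-almost everywhere. By (R1), $\tau_{\mathbf t}=e$ on $\mathcal X\setminus\mathcal X_a$, up to a negligible set. This contradicts Lemma 14.

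Finally, fine measures have no atoms, so $W=X$ is essentially infinite. ∎

## Appendix D. Necessity in Theorem 6 and Proof of Corollary 7

**Proof of necessity in Theorem 6.** Suppose that $\mathbf E_u$ is not shy. Condition 1 follows from Theorem 8, since $\mathbf E_u\subseteq\mathbf E$.

For $\mu\in\mathbf E_u\cap\mathbf G$, Eq. (2) gives a fair policy $d$ satisfying Eq. (1) with a common threshold $t\ge0$. If some group $a$ were thin, then Lemma 14 and (R2) would give $d(X_a)=\mathbb 1\{u(X_a)>t\}$ almost surely. By Eq. (4), we would have $\mu\in\mathbf T_a$. Then $\mathbf E_u\subseteq\mathbf T_a\cup(\mathbf Q\setminus\mathbf G)$ would be shy. This proves condition 2.

Finally, $\mathbf E_u\cap\mathbf G$ is nonempty by Lemma 13. Applying Lemma 14 to any of its members gives condition 3. ∎

**Proof of Corollary 7.** By Proposition 5, both groups are thick if condition 2 holds, and both are thin otherwise. For sufficiency, apply Theorem 6 with $\lambda=t_0-t_1$ and $t=t_0$.

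Conversely, suppose that $\mathbf E$ is not shy. Theorem 8 gives conditions 1 and 2. Take $u=s$, choose $\mu\in\mathbf E\cap\mathbf G$, and let $d$ be a feasible fair policy that is not strongly Pareto dominated. By Lemma 14, its thresholds $t_0,t_1\ge0$ satisfy condition 3, except possibly for the inequality $t_0\ge t_1$.

Suppose that $t_0<t_1$. If $\{t_0<s<t_1\}$ is negligible, we can replace $t_1$ with $t_0$. Otherwise, there is an $r\in(t_0,t_1)$ such that $\{t_0<s<r\}$ and $\{r<s<t_1\}$ are both non-negligible. This holds within each group, since the groups share $\mathcal Z$ and $s$. By (R1), the law of $X$ under $\mu$ charges both sets within each group.

The policy $d$ admits members of $a_0$ in the first set and rejects members of $a_1$ in the second. Moving a small amount of admission mass from the former to the latter strictly increases every utility in $\mathcal U$, a contradiction. ∎

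## Appendix E. Proof of Proposition 5

We use four standard results, all found in Kechris (1995).

- A standard Borel space can be given a Polish topology, with the same Borel sets, that makes a given real Borel function continuous.
- Every uncountable Polish space contains a homeomorphic copy of $2^{\mathbb N}$.
- (Jankov–von Neumann.) A Borel subset of $\mathbb R\times Y$, with $Y$ Polish, has a Lebesgue measurable projection to $\mathbb R$ and admits a Lebesgue measurable selection over that projection.
- (Lusin–Novikov and Lusin–Souslin.) The domain of a countable-to-one Borel map between standard Borel spaces is a countable disjoint union of Borel sets on which the map is injective. Injective Borel images of Borel sets are Borel.

**Proof.** Give $\mathcal X_a$ a Polish topology in which $u$ is continuous. Consider the pairs $(t,f)$, where $f:2^{\mathbb N}\to\mathcal X_a$ is a continuous injection with $u\circ f\equiv t$. They form a $G_\delta$ subset of $\mathbb R\times C(2^{\mathbb N},\mathcal X_a)$. Since level sets are closed, the projection of this set is exactly $L_a$, which is therefore measurable.

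Suppose that $L_a$ has positive measure, and choose a measurable selection $t\mapsto f_t$. It is Borel on some Borel set $L'\subseteq L_a$ of finite positive measure. Let $T$ be uniform on $L'$. For each $y\in2^{\mathbb N}$, the law of $f_T(y)$ is fine, since $u(f_T(y))=T$. It is carried by the Borel set

$$\{x\in\mathcal X_a:u(x)\in L',\ x=f_{u(x)}(y)\}.$$

These uncountably many sets are disjoint. No $\sigma$-finite measure charges all of them, so the group is thick.

Suppose instead that $L_a$ lies in a Borel null set $L''$. Then $\mathcal X_a\cap u^{-1}(L'')$ is negligible. The rest of $\mathcal X_a$ splits into Borel sets $D_1,D_2,\dots$ on which $u$ is injective. The measure $S\mapsto\sum_i\operatorname{Leb}(u(S\cap D_i))$ is $\sigma$-finite, and each of its null sets is negligible. So the group is thin. ∎

## Appendix F. Proof of Proposition 10

For an extended covariate vector $(x,z)$, define

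$$y(x,z)=(1-2\alpha(x))\,\big\langle z-(\zeta+\xi)\alpha(x),\ \xi/\Delta\big\rangle.$$

Conditionally on the original variables, $y(X,Z)\sim\mathcal N(0,1)$. On $\{A\ne a\}$, we instead have $y(X_a,Z_a)\sim\mathcal N(\Delta,1)$.

*Upper bound.* Let $d(x,z)=\tau(x)$ if $y\le\Delta-h$, and let $d(x,z)=\theta_{\omega(x),\alpha(x)}$ otherwise. The exception applies to a real applicant with probability $f=\Phi(h-\Delta)\le\frac12$. It applies to a counterfactual applicant with probability $1-\eta/2$. Write

$$p_{w,a}=\mathbb E[\tau(X)\mid A=a,W=w],\qquad c_{w,a}=\mathbb E[\tau(X_a)\mid A=1-a,W=w].$$

Since $\omega(X_a)=W$, the fairness equations are

$$\theta_{w,a}=\frac{(1-f)\,p_{w,1-a}+f\,\theta_{w,1-a}-\frac\eta2\,c_{w,a}}{1-\frac\eta2}.$$

For $\theta_{w,1-a}\in[0,1]$, the numerator is at least $(1-f)\eta-\eta/2\ge0$ and at most $1-(1-f)\eta\le1-\eta/2$. The right-hand sides thus define a continuous map from a cube to itself. By Brouwer's theorem it has a fixed point, which gives a fair policy $d$.

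This policy loses at most $f$ in utility and admits at most a fraction $b+f$. Multiplying it by $b/(b+f)$ preserves fairness, restores feasibility, and loses at most another $f$. Hence $\mathcal L\le2f$.

*Lower bound.* We use a change of measure, as in the proof of Stein's lemma on hypothesis testing. Write $\tau=\mathbb 1\{u>t\}$ as in Eq. (2). Since $\tau$ is not fair, there are $w$ and $a$ with

$$v=\big|\mathbb E[(\tau(X_a)-\tau(X))\,\mathbb 1\{W=w,A\ne a\}]\big|>0.$$

Let $P_0$ be the law of $(X,Z)$, and let $P_1$ be the subprobability law of $(X_a,Z_a)$ on $\{A\ne a\}$. Every fair $d$ satisfies

$$\int|d-\tau|\,\mathrm d(P_0+P_1)\ge v.$$

By overlap, $P_1$ has density $\ell(x)\exp(\Delta y-\Delta^2/2)$ with respect to $P_0$, where $\ell$ is a finite function determined by $\mu$. Let

$$S=\{|u-t|\ge1/r,\ \ \ell\le r,\ \ y\le\Delta+r\}.$$

By fineness and the distributions of $y$ given above, we can choose $r$, independently of $k$, $\zeta$, and $\xi$, so that $(P_0+P_1)(S^c)\le v/2$. Then

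$$\frac v2\le\big(1+re^{\Delta^2/2+r\Delta}\big)\int_S|d-\tau|\,\mathrm dP_0.$$

If $d$ is also feasible, Eq. (2) bounds the last integral by $r\,(u(\tau)-u(d))$. Therefore

$$\mathcal L\ge\frac{v}{2r\big(1+re^{\Delta^2/2+r\Delta}\big)}.$$

Combining this with $\mathcal L\le2\Phi(h-\Delta)\le e^{-(\Delta-h)^2/2}$ gives $\log\mathcal L=-\Delta^2/2+O(\Delta)$. ∎

## References

C. Anders, P. Pasliev, A.-K. Dombrowski, K.-R. Müller, and P. Kessel. Fairwashing explanations with off-manifold detergent. *ICML*, 2020.

R. M. Anderson and W. R. Zame. Genericity with infinitely many parameters. *Advances in Theoretical Economics*, 1, 2001.

S. Chiappa. Path-specific counterfactual fairness. *AAAI*, 2019.

J. P. R. Christensen. On sets of Haar measure zero in abelian Polish groups. *Israel Journal of Mathematics*, 13, 1972.

S. Corbett-Davies, J. D. Gaebler, H. Nilforoshan, R. Shroff, and S. Goel. The measure and mismeasure of fairness. *Journal of Machine Learning Research*, 24, 2023. arXiv:1808.00023.

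A. D'Amour, P. Ding, A. Feller, L. Lei, and J. Sekhon. Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics*, 221, 2021.

R. Dougherty. Examples of non-shy sets. *Fundamenta Mathematicae*, 144, 1994.

P. R. Halmos and L. J. Savage. Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Annals of Mathematical Statistics*, 20, 1949.

B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, 27, 1992.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

M. Kusner, J. Loftus, C. Russell, and R. Silva. Counterfactual fairness. *NeurIPS*, 2017.

E. Matoušková and C. Stegall. A characterization of reflexive Banach spaces. *Proceedings of the American Mathematical Society*, 124, 1996.

R. Nabi and D. Benkeser. Fair risk minimization under causal path-specific effect constraints. arXiv:2408.01630, 2024.

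R. Nabi and I. Shpitser. Fair inference on outcomes. *AAAI*, 2018.

H. Nilforoshan, J. Gaebler, R. Shroff, and S. Goel. Causal conceptions of fairness and their consequences. *ICML*, 2022. arXiv:2207.05302.

Z. Yang, S. Xiao, and B. Mazaheri. Masking causality and conditional dependence. arXiv:2603.06984, 2026.
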